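# Aggregating Bipolar Opinions over Different Assumptions: Size Bounds for Preserving Preferred Extensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents hold Bipolar Assumption-based Argumentation (ABA) frameworks over the same assumptions, dictatorship preserves every extension they agree on. We show that this guarantee fails for all aggregation rules once the assumptions may differ. Already for two agents and eleven assumptions, preserving preferred extensions can force the aggregated framework to use new assumptions. We bound the size needed by the cost of a cheapest set of agents who jointly know all $m$ assumptions. For a fixed number of agents, the bound is tight up to an additive $O(\log m)$, provided that each class of assumptions known to the same agents has at least a suitable multiple of $\log m$ members. In particular, for fixed $n\ge2$, the worst case for $n$ agents is $(n+1)m-O(\log m)$ assumptions.

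## 1 Introduction

Opinions in a debate can be modelled as graphs of attacks [11], or of attacks and supports [3]. When several opinions are merged, one would like the result to retain the conclusions that all parties share. Chen and Endriss [5, 6] studied this preservation problem for attacks, and Chen [4] studied it for supports. Lauren, Belardinelli and Toni [15] treated both relations in Bipolar ABA [8], in work later extended in [9]. In [15], nomination, which takes the union of the agents' rules, preserves admissible and set-stable extensions. For preferred and complete extensions the general solution offered is dictatorship.

Dictatorship works because every agent has a view on every assumption. Lauren et al. list agents with different assumptions as future work, and Chen and Endriss set the same case aside [5, footnote 2]. We ask how far the preservation results extend to it. Call a set of assumptions a *consensus* if each agent regards the part that she knows as an extension. We require only that every consensus be an extension of the aggregated framework. We impose no independence or fairness axiom, and we let the aggregator invent rules and assumptions.

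Admissible and set-stable extensions are still preserved by nomination. For preferred extensions, let $n$ agents know the sets $\mathcal A_1,\dots,\mathcal A_n$, with $m$ assumptions in all, and put

$$\kappa=\min_I\Big(\sum_{i\in I}|\mathcal A_i|+\#\{\text{assumptions known to at least two agents in } I\}\Big),$$

where $I$ ranges over the sets of agents who jointly know every assumption. We prove the following.

1. A framework with $\kappa$ assumptions always suffices, or $\kappa+3$ if self-attacks are forbidden (Theorem 3).
2. Group the assumptions into $\ell$ *cells* according to which agents know them. If every cell has at least $Cn^7\log m$ members, for an absolute constant $C$, then some opinions require at least $\kappa-C(\ell n^8\log m+n^{12})$ assumptions (Theorem 4). This is our main result.
3. If each agent knows $s$ assumptions, of which one is private and the rest are known to all, then the size required is $ns-O(n\log(ns))$ (Theorem 5).

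The setting of [15] has $\kappa=m$. By contrast, two agents who share all but $O(\log m)$ assumptions can require $3m-O(\log m)$, which is more than their two frameworks contain together.

We know of no earlier size bounds for this problem. Coste-Marquis et al. [7] merge frameworks over different arguments, but they do so by minimising distances. Work on realisability [1, 2, 12] shows that auxiliary arguments can be needed to obtain *exactly* a given family of extensions. Our lower bounds apply even though additional extensions are allowed. We borrow three tools: self-attacking arguments that encode defence [12], the literal-and-clause gadget of [10], and superimposed codes [14].

**Structure of the Paper.** Section 2 recalls Bipolar ABA, and Section 3 defines aggregation over different assumptions. Section 4 proves the results, and Section 5 concludes. One probabilistic lemma is proved in the Appendix.

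## 2 Bipolar ABA

**Definition 1** [8]. A *Bipolar ABA framework* consists of a language $\mathcal L$, a finite non-empty set $\mathcal A\subseteq\mathcal L$ of *assumptions*, a *contrary* $\overline a\in\mathcal L$ for each $a\in\mathcal A$, and a set of *rules*. Each rule has the form $b\leftarrow a$ (a *support*) or $\overline b\leftarrow a$, with $a,b\in\mathcal A$.

A sentence is *deducible* from $\Delta\subseteq\mathcal A$ if a possibly empty chain of rules leads to it from a member of $\Delta$. The *closure* $Cl(\Delta)$ is the set of assumptions deducible from $\Delta$, and $\Delta$ is *closed* if $Cl(\Delta)=\Delta$. The set $\Delta$ *attacks* $b$ if $\overline b$ is deducible from it, and it attacks a set if it attacks some member. It is *conflict-free* if it does not attack itself. It *defends* $a$ if it attacks every closed set that attacks $a$. We omit braces around singletons.

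| Semantics | Condition on $\Delta$ |
|---|---|
| Admissible | closed, conflict-free, and defends each of its members |
| Preferred (pr) | $\subseteq$-maximal among admissible sets |
| Complete (co) | admissible, and contains every assumption it defends |
| Set-stable | closed, conflict-free, and attacks $Cl(b)$ for each $b\notin\Delta$ |

*Table 1: The semantics considered.*

We take contraries to be pairwise distinct sentences outside $\mathcal A$. This loses nothing, since any framework can be rewritten with fresh contraries and the same closures and attacks.

A *support-free* framework is an abstract argumentation framework [11]. In such a framework we write $a\to b$ for the rule $\overline b\leftarrow a$. The attack is *returned* if also $b\to a$, and we then write $a\leftrightarrow b$. Two assumptions are *adjacent* if one attacks the other. We often use the following consequence of maximality.

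> $(\ast)$ Let $\Delta$ be preferred in a support-free framework, let $p\notin\Delta$, and let $\Delta\cup\{p\}$ be conflict-free. Then $p$ has an attacker that $\Delta\cup\{p\}$ does not attack.

Throughout, $[t]=\{1,\dots,t\}$ and $\log$ has base 2.

## 3 Social Choice for Bipolar ABA with Different Assumptions

Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of agents.

**Definition 2.** An *awareness structure* is a tuple $H=(\mathcal A_1,\dots,\mathcal A_n)$ of finite non-empty sets. Agent $i$ *knows* the members of $\mathcal A_i$. We put $\mathcal A=\bigcup_i\mathcal A_i$, $m=|\mathcal A|$ and $N(a)=\{i:a\in\mathcal A_i\}$. The *cells* of $H$ are the classes of assumptions with the same $N(a)$. A *profile* gives each agent $i$ a Bipolar ABA framework $F_i$ with assumptions $\mathcal A_i$.

**Definition 3.** Let $\sigma$ be a semantics. A set $\Delta\subseteq\mathcal A$ is a *$\sigma$-consensus* of a profile if $\Delta\cap\mathcal A_i$ is a $\sigma$-extension of $F_i$ for every $i$. An *aggregation rule* maps each profile to a Bipolar ABA framework, the *outcome*, whose assumptions include $\mathcal A$. The rule *preserves* $\sigma$ if, for every profile, each $\sigma$-consensus is a $\sigma$-extension of the outcome.

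The consensus itself must be an extension, with no new assumptions added to it. If all $\mathcal A_i$ coincide and no assumptions are added, Definition 3 is the notion of preservation in [15].

**Example 1.** Agent 1 knows $y,a$ and holds $y\to a$. Agent 2 knows $a,p,e$ and holds $a\to p\to e\to a$. Their preferred extensions are $\{y\}$ and $\emptyset$, so $\{y\}$ is a preferred consensus. It is not preferred in the union of the frameworks, where $\{y,p\}$ is admissible. Both agents reject $a$, but agent 2 needs $a$ to stay undefeated in order to reject $p$.

**Definition 4.** The number $\mathrm{size}_\sigma(H)$ is the least $M$ such that some rule preserves $\sigma$ and has at most $M$ assumptions in every outcome.

Thus preservation without new assumptions is possible exactly when $\mathrm{size}_\sigma(H)=m$.

**Definition 5.** A *cover* is a set $I\subseteq N$ with $\bigcup_{i\in I}\mathcal A_i=\mathcal A$. Its *cost* is $\sum_{i\in I}|\mathcal A_i|+|S_I|$, where $S_I=\{a:|N(a)\cap I|\ge2\}$. The least cost of a cover is $\kappa(H)$.

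For example, take three cells of size $s$, and let each of three agents know a different pair of them. Then $m=3s$ and $\kappa(H)=5s$.

Agents in [15] do not hold self-attacking rules. The profiles in our lower bounds respect this and are also support-free, while the outcomes are unrestricted. Our upper bounds allow all profiles. Apart from nomination, they use support-free outcomes with self-attacks. To remove these self-attacks, add a new directed 3-cycle, let one of its members attack every self-attacker, and delete the loops. This costs three assumptions and changes neither the admissible nor the complete sets.

## 4 Preservation Results

### 4.1 Admissible and Set-stable Extensions

For these semantics the positive results of [15] carry over.

**Theorem 1.** *For every $H$, nomination preserves admissible and set-stable extensions.*

*Proof.* Let $G$ be the union of the $F_i$, and let $\Delta$ be a consensus for either semantics. Each rule of $G$ belongs to some $F_i$, so a set $\Gamma$ is closed in $G$ exactly when each $\Gamma\cap\mathcal A_i$ is closed in $F_i$. In particular, $\Delta$ is closed.

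If a closed set $\Gamma$ attacks $\Delta$ in $G$, it does so by a single rule. Hence $\Gamma\cap\mathcal A_i$ attacks $\Delta\cap\mathcal A_i$ in some $F_i$. Taking $\Gamma=\Delta$ shows that $\Delta$ is conflict-free. In the admissible case, $\Delta\cap\mathcal A_i$ attacks $\Gamma\cap\mathcal A_i$ in $F_i$, so $\Delta$ attacks $\Gamma$ in $G$. In the set-stable case, for $b\in\mathcal A_i\setminus\Delta$, the set $\Delta$ attacks the closure of $b$ in $F_i$, which is contained in its closure in $G$. ∎

### 4.2 Complete Extensions

Complete extensions can require new assumptions, but never more than $m$ of them.

**Theorem 2.** *For every $H$, $\mathrm{size}_{\rm co}(H)\le2m$. If $\mathcal A_i=\{a,p_i\}$ for distinct $a,p_1,\dots,p_n$, then $\mathrm{size}_{\rm co}(H)\ge2m-2$.*

*Proof.* For the upper bound, give each $b\in\mathcal A$ a new self-attacking partner $b'$ with $b\leftrightarrow b'$, and use no other rules. Every subset of $\mathcal A$ is then complete.

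For the lower bound, let $F_i$ be $a\leftrightarrow p_i$. Every subset of $P=\{p_1,\dots,p_n\}$ is a complete consensus. In a preserving outcome, $P\setminus\{p_i\}$ does not defend $p_i$. So some $z_i$ attacks $p_i$ while $P\setminus\{p_i\}$ does not attack $Cl(z_i)$. Since $P$ is admissible, $z_i\notin P$, and $p_i$ is the unique member of $P$ attacking $Cl(z_i)$. The $z_i$ are therefore distinct, and the outcome has at least $2n=2m-2$ assumptions. ∎

### 4.3 Preferred Extensions: Upper Bound

From now on, "consensus" means preferred consensus. We first remove supports, using a version of the known reduction of deductive support to attacks [3, 8].

**Lemma 1.** *Every Bipolar ABA framework $F$ has the same preferred extensions as some support-free framework $F'$ on the same assumptions.*

*Proof.* Put $a\to b$ in $F'$ when $a$ attacks $Cl(b)$ in $F$.

Let $\Delta$ be admissible in $F$. Being closed and conflict-free, it is conflict-free in $F'$. If $z\to b\in\Delta$, then $Cl(z)$ attacks $\Delta$ in $F$. So some $d\in\Delta$ attacks $Cl(z)$, that is, $d\to z$. Thus $\Delta$ is admissible in $F'$.

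Let $\Gamma$ be admissible in $F'$. In $F$, the sets $\Gamma$ and $Cl(\Gamma)$ attack the same assumptions, so $Cl(\Gamma)$ is conflict-free. If a closed set $\Theta$ attacks $Cl(\Gamma)$, then $z\to b$ for some $z\in\Theta$ and $b\in\Gamma$. Hence $\Gamma$ attacks $Cl(z)\subseteq\Theta$ in $F$. Thus $Cl(\Gamma)$ is admissible in $F$.

Every admissible set of either framework therefore lies inside an admissible set of the other, so the maximal ones coincide. ∎

To avoid the problem in Example 1, we give each agent her own copy of each shared assumption. The copy can stay undefeated whatever the other agents think.

**Lemma 2.** *Let $F_i$, for $i\in I$, be support-free, and put $\mathcal A'=\bigcup_{i\in I}\mathcal A_i$. Let $S\subseteq\mathcal A'$ contain every assumption known to two or more agents in $I$. There is a support-free $G$ with $|\mathcal A'|+\sum_{i\in I}|S\cap\mathcal A_i|$ assumptions such that:*

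1. *$\Gamma$ is admissible in $G$ if and only if $\Gamma\subseteq\mathcal A'$ and $\Gamma\cap\mathcal A_i$ is admissible in $F_i$ for all $i\in I$;*
2. *every attack from $S$ on $\mathcal A'$ is returned.*

*Proof.* For $a\in S\cap\mathcal A_i$, add a new self-attacking assumption $a^i$. For $a\in\mathcal A_i\setminus S$, write $a^i=a$. For each attack $a\to b$ of $F_i$, put $a\to b^i$ and $a^i\to b$ in $G$. If $a\in S$, also put $a\leftrightarrow b$. This gives (2) and the following facts.

- Members of $\mathcal A'$ are adjacent in $G$ exactly when they are adjacent in some $F_i$.
- Every unreturned attack on $b\in\mathcal A'$ has the form $a^i\to b$, with $a\to b$ in $F_i$.
- The attackers of $a^i$ within $\mathcal A'$ are exactly the attackers of $a$ in $F_i$. For $a\notin S$, this holds because only agent $i$ in $I$ knows $a$, and all reversed attacks end in $S$.

The first fact shows that $\Gamma$ is conflict-free in $G$ exactly when $\Gamma\subseteq\mathcal A'$ and each $\Gamma\cap\mathcal A_i$ is conflict-free in $F_i$. The other two show that such a $\Gamma$ defends its members in $G$ exactly when each $\Gamma\cap\mathcal A_i$ does so in $F_i$. ∎

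**Theorem 3.** *For every $H$, $\mathrm{size}_{\rm pr}(H)\le\kappa(H)$.*

*Proof.* Make the profile support-free by Lemma 1. Apply Lemma 2 to a cheapest cover $I$, with $S=S_I$. The resulting $G$ has $\kappa(H)$ assumptions, and every consensus $\Delta$ is admissible in it. If $\Gamma\supseteq\Delta$ is admissible in $G$, maximality in $F_i$ gives $\Gamma\cap\mathcal A_i=\Delta\cap\mathcal A_i$ for all $i\in I$. Since $I$ is a cover, $\Gamma=\Delta$. ∎

### 4.4 Preferred Extensions: Lower Bound

We now show that Theorem 3 is nearly optimal when the cells are large. We build one profile in which certain *tests* are rejected by all agents who know them, each for her own reason. For each test, a preserving outcome must reproduce almost all the reasons of some agent, or else spend extra assumptions. This yields a cover, and one assumption of the outcome for almost every pair of an agent in the cover and an assumption she knows. Finally, we show that almost every assumption shared within the cover costs one more.

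Assume $m\ge2$, and set

$$h=\lceil12\ln m\rceil,\qquad t=128n^6h,\qquad K=384n^5.$$

A *label* is either $0$ or one of the $2n$ symbols $(i,\to)$ and $(i,\leftrightarrow)$, for $i\in N$. The next lemma is proved in the Appendix.

**Lemma 3.** *Let $|B|\le m$. There are labels $\lambda(a,k)$, for $a\in B$ and $k\in[t]$, such that, with $W(a)=\{k:\lambda(a,k)\ne0\}$:*

- **(L1)** *$|W(a)|>nh$ for all $a$;*
- **(L2)** *$|W(a)\cap W(b)|<h$ for all $a\ne b$;*
- **(L3)** *for every $Y\subseteq[t]$ with $|Y|\ge t/n$ and every non-zero label, fewer than $K$ elements of $B$ carry that label at fewer than $2nh$ positions of $Y$.*

We call $W(a)$ the *codeword* of $a$. By (L1) and (L2), a union of at most $n$ codewords contains no further codeword.

**The profile.** Suppose that every cell has at least $6nt$ members. In each cell $c$, reserve the following $(2n+6)t+3\le6nt$ assumptions:

- *tests* $p_{c,k}$ and *guards* $g_{c,k}$, for $k\in[t]$;
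- a pair of *switches* $\mathrm{on}(p),\mathrm{off}(p)$ for each test $p$ of $c$;
- a pair of switches $\mathrm{on}_c(r,k),\mathrm{off}_c(r,k)$ for each $r\in\{0,\dots,n\}$ and $k\in[t]$;
- three assumptions $o_c,o'_c,o''_c$.

Let $B$ be the set of unreserved assumptions, and put $B_i=B\cap\mathcal A_i$. Fix $\lambda$ by Lemma 3, and write $\lambda(a,p_{c,k})=\lambda(a,k)$. The framework $F_i$ is support-free. Its attacks are the following, where $c$ ranges over the cells inside $\mathcal A_i$.

1. The two switches of each pair in $c$ attack each other, and $\mathrm{off}(p)\to p$ for each test $p$ of $c$.
2. We have $o_c\to o'_c\to o''_c\to o_c$. Both $o_c$ and $\mathrm{on}_c(0,k)$ attack $g_{c,k}$.
3. For $a\in B\cap c$ and $k\in W(a)$, both $g_{c,k}$ and $\mathrm{off}_c(i,k)$ attack $a$.
4. For $a\in B_i$ and each test $p\in\mathcal A_i$, we have $a\to p$ if $\lambda(a,p)=(i,\to)$, and $a\leftrightarrow p$ if $\lambda(a,p)=(i,\leftrightarrow)$.

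Let $\omega=(\omega_0,\dots,\omega_n)$ be a tuple of subsets of $[t]$, and let $Z$ be a set of tests. The set $\mathrm{Sw}(\omega,Z)$ contains one switch from every pair. It contains $\mathrm{on}_c(r,k)$ exactly when $k\in\omega_r$, and $\mathrm{on}(p)$ exactly when $p\in Z$. Put

$$L_r(\omega)=\{a\in B:W(a)\subseteq\omega_r\}.$$

In $F_i$, these switches attack exactly those members of $B_i$ that lie outside $L_i(\omega)$. They attack all guards attacking $a\in B_i$ exactly when $a\in L_0(\omega)$.

**Lemma 4.** *Let $X=L_0(\omega)$ and $Q\subseteq Z$. Suppose that the following hold for every $i\in N$.*

- **(a)** *$X\subseteq L_i(\omega)$.*
- **(b)** *For $q\in Q$, no $a\in L_i(\omega)$ has $\lambda(a,q)=(i,\to)$, and no $a\in X$ has $\lambda(a,q)=(i,\leftrightarrow)$.*
- **(c)** *For each $p\in(Z\setminus Q)\cap\mathcal A_i$, some $a\in B_i$ satisfies one of these conditions:*
  - *$a\in X$ and $\lambda(a,p)=(i,\leftrightarrow)$;*
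  - *$a\in L_i(\omega)$, $\lambda(a,p)=(i,\to)$, and no $q\in Z$ has $\lambda(a,q)=(i,\leftrightarrow)$.*

*Then $\mathrm{Sw}(\omega,Z)\cup X\cup Q$ is a consensus.*

*Proof.* Fix $i$, and let $D$ be the part of this set in $\mathcal A_i$. It is conflict-free in $F_i$ by (a), (b) and $Q\subseteq Z$.

Each switch defends itself. The unreturned attacks on $a\in X\cap\mathcal A_i$ come from $g_{c,k}$ and $\mathrm{off}_c(i,k)$, where $a\in c$ and $k\in W(a)\subseteq\omega_0\cap\omega_i$. These attackers are attacked by $\mathrm{on}_c(0,k)$ and $\mathrm{on}_c(i,k)$, which lie in $D$. The unreturned attacks on $q\in Q\cap\mathcal A_i$ come from $\mathrm{off}(q)$ and, by (b), from members of $B_i\setminus L_i(\omega)$. Switches in $D$ attack all of these. So $D$ is admissible.

Let $\Gamma\supseteq D$ be admissible. By conflict-freeness, it contains no further switch and no test outside $Z$. It contains no member of a 3-cycle from item 2, and hence no guard. If $a\in(B_i\cap c)\setminus X$, choose $k\in W(a)\setminus\omega_0$. Then $\Gamma$ does not attack $g_{c,k}$, so $a\notin\Gamma$.

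It remains to exclude $p\in(Z\setminus Q)\cap\mathcal A_i$. In the first case of (c), $p$ is adjacent to a member of $D$. In the second, $a$ attacks $p$. The attackers of $a$ are guards, switches $\mathrm{off}_c(i,k)$ with $k\in\omega_i$, and tests outside $Z$. None lies in $\Gamma$, so $p\notin\Gamma$. Hence $\Gamma=D$. ∎

**Trials.** A *challenge* of agent $i$ at a test $p\in\mathcal A_i$ is an $a\in B_i$ with $\lambda(a,p)$ equal to $(i,\to)$ or $(i,\leftrightarrow)$. We call it *one-way* or *two-way* accordingly. At a given test, different agents have disjoint sets of challenges.

A *trial* $\theta$ consists of a test $p$ and one challenge $a_i$ at $p$ for each $i\in N(p)$. It determines the following objects.

- $E=\{a_i:i\in N(p)\}$, and $X\subseteq E$ is the set of two-way challenges in it.
- $E_i=X\cup\{a_i\}$ for $i\in N(p)$, and $E_r=X$ for all other $r\in\{0,\dots,n\}$.
- $\omega_r=\bigcup_{a\in E_r}W(a)$. Since $|E_r|\le n$, we have $L_r(\omega)=E_r$.
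- $Q$ is the set of tests $q$ such that $\lambda(a,q)\notin\{(i,\to),(i,\leftrightarrow)\}$ for all $i\in N$ and $a\in E_i$. Note that $p\notin Q$.
- $Z=Q\cup\{p\}$ and $\Delta_\theta=\mathrm{Sw}(\omega,Z)\cup X\cup Q$.

**Lemma 5.** *In every trial:*

1. *$\Delta_\theta$ is a consensus.*
2. *Let $\omega'_r\subseteq\omega_r$ for all $r$. If $L_0(\omega')=\emptyset$ and $a_i\notin L_i(\omega')$ for every one-way $a_i$, then $\mathrm{Sw}(\omega',Z)\cup Z$ is a consensus.*

*Proof.* For (1), apply Lemma 4. Conditions (a) and (b) hold by definition. The challenge $a_i$ witnesses (c), since no test in $Q$ gives it the label $(i,\leftrightarrow)$.

For (2), apply Lemma 4 to $\omega'$, with $Z$ in place of $Q$. Conditions (a) and (c) are vacuous, and (b) holds for the tests in $Q$ because $L_i(\omega')\subseteq E_i$. It holds for $p$ because $L_0(\omega')$ is empty and each $L_i(\omega')$ contains only two-way challenges at $p$. ∎

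**The outcome.** Let $G$ be any framework, with assumption set $V\supseteq\mathcal A$, in which every consensus is preferred. By Lemma 1 we may take $G$ to be support-free. In the rest of this subsection, attacks and adjacency refer to $G$.

Call $z\in V$ *undecided* in a trial $\theta$ if $\Delta_\theta$ neither contains nor attacks it. Let $U$ be the set of assumptions that are undecided in some trial. For $z\in U$, put

$$\omega^z_r=\{k:\mathrm{off}_c(r,k)\to z\text{ for some cell }c\},\qquad T(z)=\bigcup_{r=0}^nL_r(\omega^z).$$

If $|T(z)|\ge2$, call $z$ *mixed*, and let $\mu$ be the number of mixed elements. If $T(z)=\{a\}$, give $z$ the *type* $(r,a)$, where $r$ is least with $a\in L_r(\omega^z)$. Thus an element has at most one type, and mixed elements have none.

A one-way challenge $a$ of agent $i$ at $p$ is *answered* if some element of $U$ has type $(i,a)$. A two-way challenge $a$ at $p$ is *answered* if some element of $U$ has type $(0,a)$, or if $a$ and $p$ are adjacent.

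**Lemma 6.** *If no challenge in a trial is answered, then $T(z)\subseteq E$ for some mixed $z$.*

*Proof.* We first show that $\Delta_\theta\cup\{p\}$ is conflict-free. No member of $X$ is adjacent to $p$, since no challenge is answered. Any other member $d$ of $\Delta_\theta\cup\{p\}$ lies in a consensus together with $p$. To see this, use Lemma 5(2) with all $\omega'_r$ empty, except that $\omega'_r=\{k\}$ if $d=\mathrm{on}_c(r,k)$. By (L1), all sets $L_r(\omega')$ are then empty.

By $(\ast)$, some $z$ attacks $p$ and is not attacked by $\Delta_\theta\cup\{p\}$. By conflict-freeness $z\notin\Delta_\theta$, so $z\in U$. For $k\notin\omega_r$, the switches $\mathrm{off}_c(r,k)$ lie in $\Delta_\theta$. Hence $\omega^z_r\subseteq\omega_r$, which gives $L_r(\omega^z)\subseteq E_r$ and $T(z)\subseteq E$.

Consider $\mathrm{Sw}(\omega^z,Z)\cup Z$. Each of its members either lies in $\Delta_\theta\cup\{p\}$ or is a switch $\mathrm{off}_c(r,k)$ with $k\notin\omega^z_r$. So this set contains $p$ and does not attack $z$, and it cannot be a consensus. By Lemma 5(2), either some two-way $a_i$ lies in $L_0(\omega^z)$, or some one-way $a_i$ lies in $L_i(\omega^z)$.

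Suppose that $z$ is not mixed. In the first case it has type $(0,a_i)$. In the second it has type $(i,a_i)$, because a one-way $a_i$ lies in $E_r$ only for $r=i$. Either way $a_i$ is answered, a contradiction. ∎

**Lemma 7.** *For every test $p$, some $i\in N(p)$ has at most $\sqrt\mu$ unanswered challenges at $p$.*

*Proof.* Suppose not. Form a trial by choosing an unanswered challenge for each $i\in N(p)$, uniformly and independently. If $\mu=0$, this contradicts Lemma 6. Otherwise, fix two members of $T(z)$ for each mixed $z$. They can both be chosen only as challenges of different agents, so both lie in $E$ with probability less than $1/\mu$. With positive probability, then, no mixed $z$ has $T(z)\subseteq E$. This contradicts Lemma 6. ∎

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $H$ have $n\ge2$ agents, $m\ge2$ assumptions and $\ell$ cells, each with at least $Cn^7\log m$ members. Then*

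$$\kappa(H)-C(\ell n^8\log m+n^{12})\ \le\ \mathrm{size}_{\rm pr}(H)\ \le\ \kappa(H).$$

*The lower bound is witnessed by a profile with no supports and no self-attacks.*

*Proof.* The upper bound is Theorem 3. For $C$ large enough every cell has at least $6nt$ members, so we may use the profile and the outcome $G$ above.

*Step 1: finding a cover.* Assign each test to an agent given by Lemma 7. For each cell, select an agent who is assigned at least $t/n$ of its tests. The selected agents form a cover $I$. For each $i\in I$, fix a set $P_i$ of at least $t/n$ tests assigned to $i$, all from one cell.

For $i\in I$ and $a\in B_i$, call $(i,a)$ *good* if $a$ is an answered one-way challenge of $i$ at $nh$ or more tests of $P_i$, and an answered two-way challenge of $i$ at $nh$ or more tests of $P_i$. For fixed $i$, a pair can fail to be good in only two ways.

- One of the labels $(i,\to)$, $(i,\leftrightarrow)$ occurs for $a$ at fewer than $2nh$ tests of $P_i$. By (L3), this affects fewer than $2K$ elements $a$.
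- The element $a$ is an unanswered challenge of $i$ at more than $nh$ tests of $P_i$. By the assignment of tests, this affects at most $t\sqrt\mu/(nh)=128n^5\sqrt\mu$ elements.

So the number $\beta$ of pairs that are not good satisfies

$$\beta\le768n^6+128n^6\sqrt\mu.$$

For every good pair $(i,a)$, some element of $U$ has type $(i,a)$.

*Step 2: shared assumptions cost one more.* Suppose that $a$ lies in good pairs with two different agents. We claim that either some element of $U$ has type $(0,a)$, or $a\notin U$.

Assume that no element has type $(0,a)$ and that $a$ is undecided in a trial $\theta$. Then $a\notin X$, so $a\in E_r$ for at most one $r$. Hence there is a good pair $(i,a)$ with $a\notin E_i$. At least $nh$ tests $q\in P_i$ have $\lambda(a,q)=(i,\leftrightarrow)$ and are adjacent to $a$. Their indices are distinct members of $W(a)$.

By (L2), the codewords of $E\setminus\{a\}$ cover fewer than $nh$ members of $W(a)$. So one of these tests $q$ has $\lambda(b,q)=0$ for all $b\in E\setminus\{a\}$. Since also $\lambda(a,q)=(i,\leftrightarrow)$ and $a\notin E_i$, we get $q\in Q\subseteq\Delta_\theta$. An admissible set attacks every assumption adjacent to one of its members. Thus $\Delta_\theta$ attacks $a$, a contradiction.

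*Step 3: counting.* We have found three disjoint groups of elements of $V$:

- the $\mu$ mixed elements;
- one element of type $(i,a)$ for each good pair $(i,a)$;
- for each $a$ in two good pairs, either an element of type $(0,a)$ or the element $a\notin U$ itself.

At least $|S_I\cap B|-\beta$ elements $a$ lie in two good pairs. Therefore

$$|V|\ \ge\ \mu+\sum_{i\in I}|B_i|+|S_I\cap B|-2\beta.$$

There are at most $6nt\ell$ reserved assumptions, and each contributes at most $n+1\le3n/2$ to the cost of $I$. Hence

$$|V|\ \ge\ \kappa(H)-9n^2t\ell-1536n^6+\big(\mu-256n^6\sqrt\mu\big).$$

The last bracket is at least $-(128n^6)^2$. So $|V|\ge\kappa(H)-9n^2t\ell-2^{15}n^{12}$, and $t=O(n^6\log m)$ gives the theorem. ∎

Since $\ell<2^n$, the error term is $O(\log m)$ for fixed $n$.

**Corollary 1.** *Fix $n\ge2$. As $m\to\infty$, the maximum of $\mathrm{size}_{\rm pr}(H)$ over all structures with $n$ agents and $m$ assumptions is $(n+1)m-O(\log m)$.*

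*Proof.* We always have $\kappa(H)\le(n+1)m$. Conversely, give each agent $\lceil Cn^7\log m\rceil$ private assumptions, and let all agents know the rest. The only cover is $N$, of cost $(n+1)m-O(\log m)$. Theorem 4 applies for large $m$. ∎

For larger cells, we can say exactly when no new assumptions are needed.

**Corollary 2.** *Let $m\ge2$, and let every cell have more than $C\ell n^{12}\log m$ members. Then $\mathrm{size}_{\rm pr}(H)=m$ if and only if some of the sets $\mathcal A_i$ partition $\mathcal A$. Moreover, deciding whether a given $H$ satisfies $\mathrm{size}_{\rm pr}(H)=m$ is NP-hard.*

*Proof.* A partition is a cover of cost $m$. If there is none, then in every cover two agents share a cell, and each member of that cell contributes at least 3 to the cost. So $\kappa(H)>m+2C\ell n^{12}\log m$, and Theorem 4 gives $\mathrm{size}_{\rm pr}(H)>m$.

Deciding whether a family of sets has a subfamily partitioning its union is NP-complete (Exact Cover [13]). Given $n\ge2$ non-empty sets with a union of size $u$, replace each element by $s$ copies. Choose $s\ge2$, polynomial in $n$ and $u$, with $s>Cun^{12}\log(us)$. There are at most $u$ cells, so the equivalence applies. ∎

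### 4.5 Preferred Extensions: One Private Assumption Each

We end with a corner case outside the scope of Theorem 4. If $\log n=o(s)$, a single private assumption per agent already forces the outcome to be almost as large as the disjoint union of all the opinions.

**Theorem 5.** *Let $\mathcal A_i=\mathcal A_0\cup\{p_i\}$, for distinct $p_1,\dots,p_n\notin\mathcal A_0$, and put $s=|\mathcal A_0|+1$. Then*

$$n\big(s-2\lceil\log(ns)\rceil-4\big)\ \le\ \mathrm{size}_{\rm pr}(H)\ \le\ ns.$$

*For $n=2$ and $s=10$, we have $m=11$ and $\mathrm{size}_{\rm pr}(H)\ge12$.*

*Proof.* *Lower bound.* We show that if $s=2d+u+2$, with $d\ge2$, $u\ge1$ and $nu\le2^{d-1}$, then

$$\mathrm{size}_{\rm pr}(H)\ge nu+2d+n.$$

The general bound follows with $d=\lceil\log(ns)\rceil+1$, and is trivial if this makes $u\le0$. The last statement follows with $n=u=2$ and $d=3$.

Name the members of $\mathcal A_0$ as $x_k^0,x_k^1$ for $k\in[d]$, $y_j$ for $j\in[u]$, and $e$. Call the $x_k^b$ *literals*. For $w\in\{0,1\}^d$, put $X_w=\{x_k^{w_k}:k\in[d]\}$. Choose distinct strings $\tau_{ij}\in\{0,1\}^d$ of even weight, for $i\in N$ and $j\in[u]$. In $F_i$ we have $x_k^0\leftrightarrow x_k^1$ for all $k$. For all $j$, every literal outside $X_{\tau_{ij}}$ attacks $y_j$, and

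$$y_j\to p_i\to e\to y_j.$$

If $w$ is none of $\tau_{i1},\dots,\tau_{iu}$, then $X_w\cup\{p_i\}$ is conflict-free and attacks everything else in $F_i$, so it is preferred. If $w=\tau_{ij}$, then $X_w$ is admissible, and the only assumptions that it neither contains nor attacks are $y_j,p_i,e$. These form a directed 3-cycle, so $X_w$ is preferred. With $P=\{p_1,\dots,p_n\}$, it follows that $X_w\cup P$ is a consensus for every $w$ of odd weight, and so is each $X_{\tau_{ij}}\cup(P\setminus\{p_i\})$.

Take a preserving outcome, which is support-free without loss of generality. Every literal lies in some $X_w$ of odd weight, so no $p_i$ is adjacent to a literal or to a member of $P$. By $(\ast)$, for each $\tau=\tau_{ij}$ some $z_\tau$ attacks $p_i$ and is not attacked by $X_\tau\cup P$.

Flipping one bit of $\tau$ gives a string $w$ of odd weight, and $X_w\cup P$ must attack $z_\tau$. Only the flipped literal can do so. Hence the literals attacking $z_\tau$ are exactly those outside $X_\tau$, and the $nu$ elements $z_\tau$ are distinct. None is a literal or a member of $P$, since each attacks some $p_i$. This proves the bound.

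*Upper bound.* Make the profile support-free. Let $S$ be the set of $a\in\mathcal A_0$ with $a\leftrightarrow p_i$ in $F_i$ for some $i\ge2$. Apply Lemma 2 to $F_1$ alone, with this $S$, to obtain $G_1$ with $s+|S|$ assumptions.

For each $i\ge2$, add $p_i$ together with its mutual attacks in $F_i$ and its self-attack, if any. For each unreturned attack $a\to p_i$ of $F_i$, add a new self-attacking $a^i$ that attacks $p_i$ and is attacked by the attackers of $a$ in $F_i$. Call the result $G$. For each $i\ge2$, a member of $\mathcal A_0$ accounts for at most one new assumption, through either a mutual or an unreturned attack. So $G$ has at most $ns$ assumptions.

By construction, every consensus $\Delta$ is admissible in $G$. Let $\Gamma\supseteq\Delta$ be admissible, so that $\Gamma\subseteq\mathcal A$. Within $G_1$, the $p_i$ with $i\ge2$ attack only members of $S$, whose attacks on $\mathcal A_1$ are all returned. Thus $\Gamma\cap\mathcal A_1$ is admissible in $G_1$, hence in $F_1$, and so equals $\Delta\cap\mathcal A_1$.

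Suppose that $p_i\in\Gamma\setminus\Delta$ for some $i\ge2$, and put $D=\Delta\cap\mathcal A_i=\Gamma\cap\mathcal A_0$. In $F_i$, the assumption $p_i$ has no self-attack and no mutual attack with $D$, and $D$ attacks the source of each unreturned attack on $p_i$. As $D$ is conflict-free, it does not attack $p_i$. As $D$ is admissible, $p_i$ then does not attack $D$. So $D\cup\{p_i\}$ is admissible in $F_i$, contradicting the maximality of $D$. Hence $\Gamma=\Delta$. ∎

Here $\kappa(H)=ns+s-1$, which exceeds the true size by at least $s-1$. Letting $s$ grow with $n$ fixed shows that Theorem 4 needs some condition on the cells.

## 5 Conclusion

We have examined how far the extension-preservation results of [15] survive when agents have different assumptions. Nomination still preserves admissible and set-stable extensions (Theorem 1). Complete extensions can require new assumptions, but at most a doubling (Theorem 2). For preferred extensions, a cheapest cover takes the place of the dictator (Theorem 3), and no rule does substantially better when the cells are large enough (Theorem 4). One private assumption per agent can already force an outcome nearly as large as all the opinions together (Theorem 5).

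Three questions remain open. The first is to determine $\mathrm{size}_{\rm pr}(H)$ for general structures with small cells. The second is to improve the dependence on $n$ in Theorem 4, which we have not optimised. The third is to find a formula, analogous to $\kappa$, for complete extensions.

## Appendix

*Proof of Lemma 3.* We use the Chernoff bounds [16, Chapter 4]. A binomial variable $\xi$ with mean $\nu$ satisfies

$$\Pr[\xi\le\nu/2]\le e^{-\nu/8},\qquad\Pr[\xi\ge2\nu]\le e^{-\nu/3}.$$

Choose the labels independently, giving each non-zero label probability $\rho=1/(32n^4)$. Note that $\rho t=4n^2h$ and $m\le e^{h/12}$.

The mean of $|W(a)|$ is $2n\rho t=8n^3h$. So (L1) fails with probability at most $me^{-n^3h}<1/4$.

For $a\ne b$, the mean of $|W(a)\cap W(b)|$ is $(2n\rho)^2t=h/2$. So (L2) fails with probability at most $\binom m2e^{-h/6}<1/2$.

Fix $Y$ with $|Y|\ge t/n$ and a non-zero label. For each $a$, the number of positions in $Y$ with that label has mean at least $4nh$. It is therefore below $2nh$ with probability at most $e^{-nh/2}$. These events are independent for different $a$, so the probability that at least $K$ of them occur is at most

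$$\big(me^{-nh/2}\big)^K\le e^{-Knh/3}=e^{-t}.$$

Summing over $Y$ and the label, (L3) fails with probability at most $2n\cdot2^te^{-t}<1/4$.

The three failure probabilities sum to less than 1, so the required labels exist. ∎
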